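# Global Motifs That Escape Local Detection in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network may have no local motif of size at most $k$, in the sense of Birmelé, and still contain many more copies of some pattern than expected. In this article, we determine how large that undetected excess can be. We consider undirected networks on $n$ vertices with minimum degree $\Omega(n^{1-\alpha})$, tested against blockmodels whose connection probabilities have order $n^{-\alpha}$, where $1/2<\alpha<1$. Take a connected pattern that contains a cycle and whose subgraphs all have polynomially large expected counts. For large fixed $k$ and $n\to\infty$, its largest undetected fold change is $n^{\Theta(1/k)}$. This holds for rational, algebraic and almost all $\alpha$. For the remaining values, the exponent lies between $c/k$ and $C/\sqrt k$. The same bounds hold if connected patterns are tested with exact $p$-values. The degree assumption cannot be dropped.

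## 1. Introduction

A small pattern can be over-represented in a network in two ways. It is a *global motif* if its total count is too high (Milo et al., 2002). It is a *local motif* if one occurrence of a subpattern has too many one-vertex extensions (Birmelé, 2010). Birmelé gives a $p$-value bound for the second notion that needs no simulation. He also finds an electronic circuit with global motifs but no local motif of size 3, 4 or 5. This raises the question of how much his procedure can miss, and of whether larger patterns or sharper $p$-values would recover it.

In a dense network, the absence of local motifs keeps each extension count from much exceeding its mean, and multiplying these bounds controls the global count. That argument fails at edge densities $p\ll n^{-1/2}$, the range in which Birmelé studies the tightness of his bound. Two vertices then have about $np^2\ll1$ common neighbours on average. A single common neighbour far exceeds that mean, yet it is not significant.

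The closest earlier results are extremal ones about the number of edges. Janzer, Sudakov and Tomon (2022) show that $n^{2-\alpha+\delta}$ edges force a bounded subgraph of average degree at least $2/\alpha$. Their proof uses the balanced trees of Bukh and Conlon (2018) and gives $O(\delta^{-2})$ vertices. Jiang and Newman (2015) had treated integer values of $2/\alpha$, and Hunter et al. (2026) study the minimum degree version. For a general pattern $H$, Janzer, Longbrake and Yepremyan (2026) bound its count in $K_{s,t}$-free graphs by the order of its mean at density $n^{-1/s}$, provided that $s\ge |H|+e(H)$. These results do not cover a sparse network that has the right number of edges and too many copies of $H$.

Our main result is that, under the assumptions given in the abstract, the largest fold change $n^{\beta_k}$ compatible with the absence of local motifs of size at most $k$ satisfies

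$$c/k\;\le\;\beta_k\;\le\;C/k$$

for rational, algebraic and almost all $\alpha$. Thus patterns of size of order $1/\delta$ are necessary and sufficient to guarantee that a fold change $n^\delta$ produces a local motif. The proof has three parts:

- An excess of any pattern is converted into an excess of vertices on one side of a bipartite subgraph.
- A recursive construction, governed by a Euclidean algorithm, turns that excess into a small set dense enough to be reported as a motif.
- A perturbed random regular graph shows that smaller patterns do not suffice.

Section 2 defines the setting and states the upper bound, and Section 3 gives the lower bound. Section 4 treats some particular patterns. The longer proofs are in the appendices.

## 2. Methods

### 2.1. Local network motifs

All graphs are simple and undirected. We write $|F|$ and $e(F)$ for the numbers of vertices and edges of $F$. An *embedding* is an injective edge-preserving map, and an *occurrence* is an induced copy. The number of occurrences of $H$ is denoted by $N_G(H)$ in the observed network $G$ and by $N(H)$ in the null model.

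Let $\mathbf m$ be a pattern with at least two vertices that occurs in $G$. Let $x$ be a vertex of degree $r$ in $\mathbf m$, and put $\mathbf m'=\mathbf m-x$. If $\mathbf m'$ occurs at position $U$, let $N_U$ be the number of vertices that complete it to an occurrence of $\mathbf m$, in the role of $x$. Thus $N_U$ counts the vertices outside $U$ whose neighbourhood in $U$ belongs to a prescribed nonempty family of $r$-sets. Let $\lambda_U$ be the mean of that count under the null model.

In terms of these quantities, Birmelé's score is

$$g_U=N_U\log\frac{N_U}{\lambda_U}-N_U+\lambda_U+\log\max\Big\{1,\ \sqrt{2\pi N_U}\Big(1-\frac{2\lambda_U}{N_U}\Big)\Big\}\tag{2.1}$$

when $N_U>\lambda_U$. We set $g_U=0$ otherwise. His Theorem 2.2 bounds the exact $p$-value of the statistic $\max_U g_U$ by

$$\bar p(\mathbf m,x)=\mathbb E N(\mathbf m')\,\exp\big(-\max_U g_U\big).\tag{2.2}$$

The pair $(\mathbf m,x)$ is a potential local motif if $\bar p(\mathbf m,x)$ is below a fixed threshold in $(0,1)$. His filter discards a potential motif only in favour of a smaller one. Hence there is no local motif of size at most $k$ exactly when there is no potential one. We then call the network *$k$-silent*.

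### 2.2. The random graph model

Fix $0<\alpha<1$. A *network* means a sequence of graphs whose number of vertices $n$ tends to infinity, and its properties are understood to hold for large $n$. The integer $k$ is fixed. Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on anything but $n$. Constants written $c$ or $C$ depend only on $\alpha$ and on the pattern.

The null model is a blockmodel with fixed classes and independent edges, whose connection probabilities are all $\Theta(n^{-\alpha})$, uniformly. It may have any number of classes and may have been fitted to $G$. Following Shelah and Spencer (1988), put

$$d(F)=|F|-\alpha e(F),$$

so that $\mathbb EN(F)=\Theta(n^{d(F)})$. For a vertex set $S$, $d(S)$ refers to the induced subgraph. Our assumption on the observed network is

$$\text{the minimum degree of } G \text{ is } \Omega(n^{1-\alpha}).\tag{D}$$

A real number $\gamma$ is *tame* if there are $c>0$ and $\kappa<2$ such that $|u-\gamma v|\ge cv^{-\kappa}$ for all integers $u$ and $v\ge1$ with $u\ne\gamma v$. Rational numbers are tame. So are algebraic numbers (Roth, 1955), and so is almost every number, by the Borel–Cantelli lemma.

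### 2.3. Dense sets give local motifs

Call $G$ *$k$-sparse* if $d(S)\ge0$ for every set $S$ of at most $k$ vertices.

Suppose that this fails, and take a minimal set $S$ with $|S|\le k$ and $d(S)<0$. The pattern $\mathbf m=G[S]$ is connected, since $d$ is additive over components. Choose $x$ such that $\mathbf m-x$ is connected, let $r$ be its degree in $\mathbf m$, and put $U=S\setminus\{x\}$.

As $d(U)\ge0$, we have $1-r\alpha<0$, and so $\lambda_U=\Theta(n^{1-r\alpha})\to0$. Since $N_U\ge1$, (2.1) gives $g_U\ge\log(1/\lambda_U)-1$. Therefore $\bar p(\mathbf m,x)=O(n^{d(S)})\to0$. There are finitely many patterns of size at most $k$, so we obtain the following.

**Lemma 2.1.** *A $k$-silent network is $k$-sparse, even if only connected patterns are tested.*

The motif obtained here may have $N_U=1$, as do several of those that Birmelé reports in the Yeast network.

### 2.4. A bound on global counts

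We bound extension counts from an arbitrary set of roots; for random graphs, these were studied by Spencer (1990). Given a graph $B$ and sets $A,T\subseteq V(B)$, put

$$\partial(T)=d(B)-d(B-T),\qquad \theta(A,B)=\max_{T\subseteq V(B)\setminus A}\partial(T).$$

Thus $\partial(T)$ is $|T|$ minus $\alpha$ times the number of edges meeting $T$. Given a constant $C$, write $\varepsilon_k=C/k$ if $\alpha$ is tame and $\varepsilon_k=C/\sqrt k$ otherwise.

**Theorem 2.1.** *Suppose that $1/\alpha$ is not an integer. For every graph $B$ and every $A\subseteq V(B)$, there is a constant $C$ such that the following holds for all $k\ge C$. In a $k$-sparse network satisfying* (D), *for large $n$, every map from $A$ to $V(G)$ extends to at most $n^{\theta(A,B)+\varepsilon_k}$ embeddings of $B$.*

The proof is in Appendix A. Its main task is to find large subgraphs on which a perturbed version of $d$ stays bounded. Gluing trees along their leaves incurs a cost proportional to the number of leaves, which is the source of the exponent 2 in the bound $O(\delta^{-2})$ quoted above. We instead form a chain of copies of a graph, fix its two ends, and use the result as the next building block. The successive costs are the remainders of a Euclidean algorithm, and tameness keeps their sum bounded. A different Euclidean recursion on rooted graphs appears in Conlon et al. (2026).

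Now take $B=H$, $A=\emptyset$ and $k\ge|H|$. If some subset of $V(H)$ has negative $d$, a $k$-sparse network has no copy of $H$. Otherwise $\theta(\emptyset,H)=d(H)$. Using Lemma 2.1 and enlarging $C$, we get the upper bound.

**Theorem 2.2.** *Suppose that $1/\alpha$ is not an integer. For every pattern $H$, there is a constant $C$ such that, for all $k\ge C$, every $k$-silent network satisfying* (D) *has*

$$N_G(H)\le n^{\varepsilon_k}\,\mathbb EN(H)\qquad\text{for large } n.$$

## 3. Lower bound

In this section, $1/2<\alpha<1$. A pattern $H$ is *admissible* if it is connected, contains a cycle, and has $d(S)>0$ for every nonempty $S\subseteq V(H)$. The last condition says that all its subgraphs have polynomially large expected counts.

**Proposition 3.1.** *Let $H$ be admissible. There is $c>0$ such that, for every $k\ge2$, some network has the following properties with respect to the Erdős–Rényi model fitted to its number of edges.*

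1. *All its degrees are $(1+o(1))n^{1-\alpha}$.*
2. *$N_G(H)\ge n^{c/k}\,\mathbb EN(H)$.*
3. *For every pair $(\mathbf m,x)$ present in it with $|\mathbf m|\le k$, the bound $\bar p(\mathbf m,x)$ tends to infinity. If $\mathbf m$ is connected, the exact $p$-value tends to $1$.*

The construction, given in Appendix B, changes a vanishing fraction of the edges of a random regular graph.

Let $\beta_k(H)$ be the supremum of

$$\limsup_{n\to\infty}\ \frac{\log\big(N_G(H)/\mathbb EN(H)\big)}{\log n}$$

over all null models of Section 2.2 and all $k$-silent networks satisfying (D). Theorem 2.2 and Proposition 3.1 together give our main result.

**Theorem 3.1.** *Let $1/2<\alpha<1$ and let $H$ be admissible. There are $c,C>0$ such that, for all $k\ge C$,*

$$\frac ck\le\beta_k(H)\le\frac Ck\quad\text{if $\alpha$ is tame},\qquad\qquad \frac ck\le\beta_k(H)\le\frac C{\sqrt k}\quad\text{otherwise}.$$

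*The same bounds hold if silence is defined by the exact $p$-values of connected patterns.*

For the last assertion, the upper bound holds because exact $p$-values are at most $\bar p$, and the lower bound follows from property 3. Hence, for tame $\alpha$, no sharpening of (2.2) on connected patterns can improve the order $1/k$.

Without the degree assumption, the undetected exponent need not tend to zero. The next statement is also proved in Appendix B.

**Proposition 3.2.** *Let $H$ be admissible and let $d(H)<s<\alpha$. For every $k$, there is a network of average degree $(1+o(1))n^{1-\alpha}$ which is $k$-silent for the fitted Erdős–Rényi model and has $N_G(H)=\Omega(n^{s-d(H)})\,\mathbb EN(H)$.*

## 4. Illustration of the results

### 4.1. Short cycles

When directions are ignored, the feed-forward loop becomes a triangle and the bi-fan becomes a four-cycle. Cycles are admissible for every $1/2<\alpha<1$, so Theorem 3.1 applies to both. For the triangle, $d(H)=3-3\alpha$, so Proposition 3.2 applies when $\alpha>3/4$.

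For example, take $\alpha=0.9$, where the expected number of triangles has order $n^{0.3}$. Under (D), the largest number of triangles in a $k$-silent network is $n^{0.3+\Theta(1/k)}$. Without (D), a $k$-silent network can contain $n^{0.89}$ triangles, however large $k$ is.

### 4.2. A single edge

A graph with $n^{2-\alpha+\delta}$ edges has a subgraph of minimum degree at least $n^{1-\alpha+\delta}$. Apply Theorem 2.1 to that subgraph, with $B$ an edge and $A=\emptyset$. If $\alpha$ is tame and $1/\alpha$ is not an integer, we obtain, for large $n$, a subgraph of average degree greater than $2/\alpha$ on at most $C/\delta$ vertices. That order is optimal, by the random construction in Janzer, Sudakov and Tomon (2022, proof of Proposition 1.3).

## 5. Conclusion

In the sparse networks considered here, a polynomial global over-representation always produces a local motif of bounded size. That size may be much larger than the over-represented pattern, and for tame $\alpha$ and admissible patterns we have determined it up to a constant factor.

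We have not determined the order of $\beta_k$ when $\alpha$ is not tame. Our results also leave open directed networks, networks of bounded average degree, and blockmodels whose connection probabilities have different polynomial orders.

## Appendix A: Upper bound

We prove Theorem 2.1. Throughout, $G$ is $k$-sparse and satisfies (D), and $k$ is large in terms of $B$ and $\alpha$.

### A.1. Two standard tools

**Lemma A.1.** *Fix a graph $B$ and an integer $t\ge2$. Among sufficiently many embeddings of $B$ that agree on a set $A$, there are $t$ that agree outside a nonempty set $T\subseteq V(B)\setminus A$ and send $T$ to pairwise disjoint sets.*

**Proof.** Apply the sunflower lemma (Erdős and Rado, 1960) to the sets $\{(y,\varphi(y)):y\in V(B)\}$. It gives as many embeddings as we wish that agree outside a set $T$ and differ pairwise at every vertex of $T$. Each host vertex lies in at most $|T|$ of the sets $\varphi(T)$, so $t$ disjoint ones can be chosen greedily. ∎

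The union of $s$ of these images has $|B|+(s-1)|T|$ vertices, and its value of $d$ is $d(B)+(s-1)\partial(T)$. Since $G$ is $k$-sparse, we get:

**(R)** *If $\partial(T)<0$ for every nonempty $T\subseteq V(B)\setminus A$, then every map on $A$ has $O(1)$ extensions.*

**Lemma A.2.** *Let $s>s_1,s_2\ge0$. Consider a bipartite multigraph with $\Omega(n^s)$ edges and $O(n^{s_i})$ nodes on side $i$. By deleting edges and nodes and by splitting nodes, one can obtain a nonempty multigraph with $O(n^{s_i})$ nodes on side $i$, all of degree $\Theta(n^{s-s_i})$.*

**Proof.** Keep $\Theta(n^s)$ edges. Split each node on side $i$ into as few nodes as possible of degree at most $\lceil n^{s-s_i}\rceil$, sharing out its edges. This adds $O(n^{s_i})$ nodes. Record the average degree on each side, and repeatedly delete any node whose degree is below a quarter of the recorded value. At most half of the edges are lost. ∎

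### A.2. Reduction to a bipartite graph

Put $P=V(B)\setminus A$. We use induction on $|P|$, the case $P=\emptyset$ being trivial.

Suppose that a nonempty proper subset $T$ of $P$ has $\partial(T)\ge0$, and take it minimal. Then $\theta(V(B)\setminus T,B)=\partial(T)$, and

$$\theta(A,B-T)+\partial(T)=\max_{T\subseteq T'\subseteq P}\partial(T')\le\theta(A,B).$$

So it suffices to extend first to $B-T$ and then to $B$, multiplying the two inductive bounds.

We may therefore assume that $\partial(T)<0$ for all nonempty proper subsets $T$ of $P$. Fix $x\in P$. By (R) applied to $A\cup\{x\}$, every map on $A$ has $O(n)$ extensions. It has $O(1)$ extensions if $\partial(P)<0$. The remaining case is $\theta:=\theta(A,B)=\partial(P)\in[0,1)$.

Let $\delta^*>0$ be below a small constant. Suppose that, for infinitely many $n$, some map $\varphi$ on $A$ has more than $n^{\theta+\delta^*}$ extensions, and keep only those $n$. It suffices to prove that

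$$k\le C/\delta^*\ \text{ if $\alpha$ is tame},\qquad k\le C/(\delta^*)^2\ \text{ in general}.\tag{A.1}$$

**Lemma A.3.** *There are $M\ge1$ and $a_1,a_2\in\mathbb Z+\alpha\mathbb Z$, depending only on $A$, $B$ and $\alpha$, with*

$$\alpha\le a_1<2\alpha,\qquad\alpha<a_2<2\alpha,$$

*and with the following property. For each $0<\delta\le\delta^*$, $G$ has a bipartite subgraph $\Gamma$ with sides $W_1,W_2$ such that:*

(i) *$|W_1|=O(n^{a_1+\delta})$, $|W_2|=O(n^{a_2})$ and $e(\Gamma)=\Omega(n^{a_1+\delta+a_2-\alpha})$;*

(ii) *every subgraph $F$ of $\Gamma$ with $|F|\le k/M$ satisfies*

$$f(F):=a_1v_1(F)+a_2v_2(F)-\alpha e(F)\ge-M,$$

*where $v_i(F)$ is the number of its vertices in $W_i$.*

**Proof.** *Step 1: raising $\theta$.* At present, the following hold:

- (a) $\partial(T)\le\theta$ for all $T\subseteq P$;
- (b) $\partial(T)<0$ for all nonempty $T\subseteq P\setminus\{x\}$;
- (c) $\varphi$ has $\Omega(n^{\theta+\delta})$ extensions.

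If $\theta<\alpha$, attach a new leaf $x'$ to $x$, add it to $P$, and replace $(x,\theta)$ by $(x',\theta+1-\alpha)$. This is the backbone step of Bhaskara et al. (2010).

Each new value $\partial(T)$ exceeds the old value of $\partial(T\setminus\{x'\})$ by at most $1-\alpha$, which preserves (a). A set that contains $x$ but not $x'$ now has value at most $\theta-\alpha<0$, and a set that contains neither is unaffected, which preserves (b). Assumption (D) preserves (c). After a bounded number of steps, $\alpha\le\theta<1$.

*Step 2: a first bipartite graph.* By (b), (c) and (R), the vertex $x$ has $\Omega(n^{\theta+\delta})$ distinct images. Keep $\Theta(n^{\theta+\delta})$ of them, and for each such $w$ choose an extension $\varphi_w$ with $\varphi_w(x)=w$.

Colour $\varphi(A)$ red, and colour every other vertex of $G$ red or blue independently and uniformly. Let $W_1$ consist of the $w$ for which the image of $\varphi_w$ is entirely red, and let $W_2$ be the set of blue vertices. The expected number of edges between them is at least $2^{-|B|-1}\sum_w(\deg w-|B|)$. So some colouring gives (i) with $a_1=\theta$ and $a_2=1$.

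Let $F\subseteq\Gamma$ be nonempty. Start from $\varphi(A)$ and add the images $\varphi_w(B)$, for $w\in V(F)\cap W_1$, one at a time. If the new vertices at some stage are $\varphi_w(T)$, all edges of $B$ meeting $T$ give new edges. Hence $d$ increases by at most $\partial(T)\le\theta$.

Then add the blue vertices of $F$ and the edges of $F$. These edges are new, because each has a blue end. The resulting graph has at most $2|B||F|$ vertices, and its value of $d$ is at most $|A|+f(F)$. As $G$ is $k$-sparse, (ii) holds with $M=2|B|$.

*Step 3: lowering $a_1$ and $a_2$.* Suppose that $a_2\ge2\alpha$. Delete vertices of low degree, as in Lemma A.2, so that degrees are $\Omega(n^{a_2-\alpha})$ in $W_1$ and $\Omega(n^{a_1+\delta-\alpha})$ in $W_2$. Remove one vertex $w$ from $W_1$, and replace $W_2$ by $\Theta(n^{a_2-\alpha})$ neighbours of $w$.

Now (i) holds with $a_2-\alpha$ in place of $a_2$. Applying the previous (ii) to $F$ together with $w$ and its edges to $F$ gives the new (ii), with $2M$ in place of $M$. The symmetric operation lowers $a_1$ by $\alpha$ when $a_1\ge2\alpha$.

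Repeat until both numbers lie in $[\alpha,2\alpha)$. Since $a_2\in1-\alpha\mathbb Z$ and $1/\alpha$ is not an integer, $a_2\ne\alpha$. ∎

Define the *weight* of $F$ by

$$h(F)=f(F)+\delta v_1(F).$$

So vertices have weight $a_1+\delta$ or $a_2$, according to their side, and edges have weight $-\alpha$.

Let $L\ge1$, and suppose that $F\subseteq\Gamma$ has $h(F)\le L$ and $|F|\le k/M$. Let $u$ be the number of its vertices in $W_2$ of degree at most one, and delete them to get $F_0$. Then

$$L\ge f(F_0)+\delta v_1(F)+(a_2-\alpha)u,\qquad -M\le f(F_0)\le a_1v_1(F)-(2\alpha-a_2)v_2(F_0).$$

These inequalities bound first $v_1(F)$ and $u$, and then $v_2(F_0)$. They give $|F|\le K:=C_1L/\delta$ for a constant $C_1\ge1$. Consequently, if $k\ge2MK$, then

$$\Gamma\text{ has no subgraph }F\text{ with }h(F)\le L\text{ and }K<|F|\le2K.\tag{A.2}$$

We will contradict (A.2) for suitable $\delta$ and $L$.

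### A.3. The recursive construction

The fixed graphs below are bipartite with prescribed sides, and their embeddings in $\Gamma$ respect the sides. The weight of a vertex set is that of the induced subgraph.

A *hinge* with parameters $\sigma\ge\tau>0$ consists of a graph $J$ and two vertex sets $X,Y$, with *base* $R=X\cap Y$, such that:

- **(H1)** $h(X)=h(Y)=h(R)+\sigma$ and $h(J)=h(R)+\sigma+\tau$;
- **(H2)** $h(S)\ge h(J)$ whenever $S\subseteq V(J)$ properly contains $X$ or properly contains $Y$;
- **(H3)** there is a family of $\Omega(n^{\sigma+\tau})$ embeddings of $J$ that agree on $R$ and have $O(n^\sigma)$ distinct restrictions to each of $X$ and $Y$.

**The first hinge.** Give a vertex on side $i$ the *surplus* $a_i-\alpha$. Let $x_1\cdots x_m$ be a shortest path, alternating between the sides, whose total surplus is at least $\alpha$. It exists because $a_2>\alpha$. Each surplus is below $\alpha$, so $m\ge2$, and the path has $\mu\ge1$ vertices on side 1.

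Write its total surplus as $\alpha+\tau_0$, and put $\sigma_0=a_1+a_2-2\alpha$. By minimality, $\tau_0$ is less than the surplus of $x_1$. Hence $0\le\tau_0<\sigma_0$.

Now raise the surplus on side 1 by $\delta$, and set

$$\sigma=\sigma_0+\delta,\qquad\tau=\tau_0+\mu\delta.\tag{A.3}$$

As $\delta^*$ is small, we have $0<\tau<\sigma$, and every alternating path with fewer than $m$ vertices still has total surplus below $\alpha$.

**Lemma A.4.** *There is a hinge on $m+4$ vertices with parameters* (A.3), *for which $h(R)\le4$ and $\sigma\le2$.*

**Proof.** Let $J$ be the alternating path $x_0\cdots x_{m+3}$. Let $X$ and $Y$ be the complements of $\{x_1,\dots,x_m\}$ and $\{x_3,\dots,x_{m+2}\}$. Then $R=\{x_0,x_{m+3}\}$. All vertex weights are below $2\alpha$, which gives the two numerical bounds.

Deleting a run of consecutive interior vertices lowers the weight by the total surplus of the run minus $\alpha$. These changes add over non-adjacent runs. This gives (H1). It also gives (H2), since deleting a run of fewer than $m$ vertices raises the weight.

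For (H3), apply Lemma A.2 to $\Gamma$, and fix a starting node on the side of $x_0$. A step to the side of weight $\omega$ can be made in $\Theta(n^{\omega-\alpha})$ ways. Avoiding the vertices of $\Gamma$ already used excludes only $O(1)$ of them.

If $x_{m+3}$ has weight $\omega$, we obtain $\Omega(n^{\sigma+\tau+\omega})$ embedded paths. Some $\Omega(n^{\sigma+\tau})$ of them end at the same node. Their restrictions to $X$ are determined by the last two edges, for which there are $O(n^\sigma)$ choices. The first two edges determine the restrictions to $Y$ in the same way. ∎

**Lemma A.5.** *Assume* (A.2). *Consider a hinge with $|J|\le K$ and $h(R)+2\sigma+2\tau\le L$. Put*

$$j=\lfloor\sigma/\tau\rfloor+1\ge2,\qquad\tau'=j\tau-\sigma\in(0,\tau].$$

*Then there is a hinge $J'$ with parameters $(\tau,\tau')$, with base of weight $h(R)+2\sigma$, and with $|J|<|J'|\le K$.*

**Proof.** Take copies $J_1,\dots,J_{j+1}$ of $J$. Glue $J_i$ to $J_{i+1}$ along $Y$ for odd $i$ and along $X$ for even $i$, and call the resulting chain $J'$. Let $Z_0,\dots,Z_{j+1}$ be the successive copies of $X,Y,X,\dots$, so that $J_i$ contains $Z_{i-1}$ and $Z_i$.

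Each $J_i$ is an induced subgraph of $J'$. Consecutive copies $J_i,J_{i+1}$ meet in $Z_i$, and other pairs of copies meet in $R$. Identifying the copies with their vertex sets, put

$$X'=Z_0\cup J_{j+1},\qquad Y'=J_1\cup Z_{j+1}.$$

As $j\ge2$, their intersection is $R'=Z_0\cup Z_{j+1}$.

*Proof of (H1).* The vertices of $Z_0\setminus R$ belong only to $J_1$, so they have no neighbour in $J_{j+1}\setminus R$. The same holds at the other end. Therefore

$$h(R')=h(R)+2\sigma,\qquad h(X')=h(Y')=h(R')+\tau,$$

$$h(J')=h(R)+\sigma+(j+1)\tau=h(R')+\tau+\tau'\le L.$$

*Proof of (H2).* Put $Q_i=J_i\setminus Z_{i-1}$. For every set $S\supseteq Z_0$, we claim that

$$h(S)\ge h(Z_0)+\tau\cdot\#\{i:S\cap Q_i\ne\emptyset\}.\tag{A.4}$$

Indeed, add the sets $S\cap Q_i$ to $Z_0$ in order. All edges from $Q_i$ to earlier vertices end in $Z_{i-1}$. So the $i$th increment is at least $h(Z_{i-1}\cup(S\cap Q_i))-h(Z_{i-1})$. By (H2) for $J$, this is at least $\tau$ when $S\cap Q_i$ is nonempty. The same argument applies to any subchain, read in either direction.

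Let $S$ properly contain $X'$, and put $S_0=S\cap(J_1\cup\dots\cup J_j)$. Then $S_0$ properly contains $Z_0\cup Z_j$, and $h(S)=h(S_0)+\tau$. We must show that

$$h(S_0)\ge h(R)+\sigma+j\tau=h(R)+2\sigma+\tau'.$$

If $S_0$ meets all of $Q_1,\dots,Q_j$, this follows from (A.4).

Otherwise $S_0$ misses some $Q_i$, and so $S_0\cap Z_i=R$. Here $i<j$, because $S_0$ contains $Z_j\ne R$. Let $S_1$ and $S_2$ be the intersections of $S_0$ with $J_1\cup\dots\cup J_i$ and with $J_{i+1}\cup\dots\cup J_j$. They meet in $R$, and every edge spanned by $S_0$ lies within one of them.

We have $S_1\supseteq Z_0$ and $S_2\supseteq Z_j$, and at least one of these inclusions is proper. Applying (A.4) from both ends gives

$$h(S_0)=h(S_1)+h(S_2)-h(R)\ge h(R)+2\sigma+\tau.$$

This suffices, since $\tau\ge\tau'$. The case of $Y'$ is symmetric.

*Proof of (H3).* Fix a map on $X$ and a vertex $z$ of $\Gamma$. We first show that only $O(1)$ embeddings of $J$ extend that map and send some vertex $y\notin X$ to $z$.

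Otherwise, fix $y$ and apply Lemma A.1 with root set $X\cup\{y\}$ and $t>K$. The complement of the resulting set $T$ properly contains $X$, so $h(J)-h(J-T)\le0$ by (H2). Every union of the resulting images therefore has weight at most $h(J)\le L$. As images are added one at a time, the number of vertices starts at $|J|\le K$, increases by at most $K$ at each step, and eventually exceeds $K$. This contradicts (A.2). The same statement holds for $Y$.

Form a bipartite multigraph whose edges are the embeddings given by (H3) for $J$, and whose nodes are their restrictions to $X$ and to $Y$. After Lemma A.2, it has $O(n^\sigma)$ nodes, all of degree $\Theta(n^\tau)$. Each node still determines the corresponding restriction.

From a fixed node on the $X$ side, walk $j+1$ steps. At step $i$, require the image of $Q_i$ to avoid all vertices of $\Gamma$ used earlier. By what we just showed, this excludes $O(1)$ edges. We get $\Omega(n^{(j+1)\tau})$ walks, which give distinct embeddings of $J'$.

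Some $\Omega(n^{(j+1)\tau-\sigma})=\Omega(n^{\tau+\tau'})$ of these walks end at the same node, and their embeddings agree on $R'$. The restriction to $X'$ is determined by the last edge of the walk, and the restriction to $Y'$ by the first. Each therefore takes $O(n^\tau)$ values.

*Size.* The graphs $J_1\cup\dots\cup J_i$ embed in $\Gamma$ and have weight at most $h(J')\le L$. Their sizes start at $|J|\le K$ and increase strictly, by at most $K$ at each step. By (A.2), $|J|<|J'|\le K$. ∎

### A.4. The total cost of the recursion

For $0<\gamma<1$, define

$$s_0=1,\quad s_1=\gamma,\quad j_i=\lfloor s_{i-1}/s_i\rfloor+1,\quad s_{i+1}=j_is_i-s_{i-1},\qquad\Sigma(\gamma)=\sum_{i\ge0}s_i.$$

**Lemma A.6.** *Let $0\le\gamma_0<1$. There is a constant $C$, depending only on $\gamma_0$, such that for all small $\eta>0$ the interval $I=[\gamma_0+\eta,\gamma_0+2\eta]$ contains a number $\gamma$ with $\Sigma(\gamma)\le C/\eta$. If $\gamma_0$ is tame, one can require $\Sigma(\gamma)\le C$.*

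**Proof.** Let $1<\kappa<2$ and $0<\epsilon\le1$. Suppose that $\gamma$ is irrational and lies in none of the intervals

$$\big(u/v-\epsilon v^{-1-\kappa},\ u/v\big),\qquad u\in\mathbb Z,\ v\ge1.\tag{A.5}$$

Put $q_0=0$, $q_1=1$ and $q_{i+1}=j_iq_i-q_{i-1}$. Since $0<s_{i+1}\le s_i$, all $j_i$ are at least 2, and so $(q_i)$ is strictly increasing. By induction,

$$s_i\equiv q_i\gamma\pmod 1,\qquad s_iq_{i+1}-s_{i+1}q_i=1.$$

Let $v=q_{i+1}-q_i$. The second identity gives $v\le1/s_i$. The first gives $s_i-s_{i+1}=u-\gamma v$ for some integer $u$, and this difference is positive because $\gamma$ is irrational. Hence $s_i-s_{i+1}\ge\epsilon v^{-\kappa}\ge\epsilon s_i^\kappa$. It follows that

$$\epsilon\,\Sigma(\gamma)\le\sum_{i\ge0}s_i^{1-\kappa}(s_i-s_{i+1})\le\int_0^1y^{1-\kappa}\,dy=\frac1{2-\kappa}.$$

It remains to choose $\epsilon$ so that the intervals (A.5) meeting $I$ have total length less than $\eta$. Only reduced fractions need to be considered.

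In general, take $\kappa=3/2$. At most $2v$ intervals with denominator $v$ meet $(0,1)$. Their total length over all $v$ is at most $2\epsilon\sum_v v^{-3/2}<6\epsilon$, so $\epsilon=\eta/6$ works.

If $\gamma_0$ is tame, take its constants $c$ and $\kappa$, increasing $\kappa$ if necessary so that $\kappa>1$. Let $\epsilon\le c/2$. If the interval ending at $u/v$ meets $I$, then

$$cv^{-1-\kappa}\le u/v-\gamma_0\le2\eta+\epsilon v^{-1-\kappa}.$$

Thus $v\ge v_0:=(c/(4\eta))^{1/(1+\kappa)}$ and $\gamma_0<u/v\le\gamma_0+4\eta$. For small $\eta$, $v_0\ge1$.

Distinct fractions with denominators in $[q,2q)$ are at least $(2q)^{-2}$ apart, so at most $1+16\eta q^2$ of them qualify. Summing over $q=v_0,2v_0,4v_0,\dots$, the total length is at most

$$\epsilon\sum_q\big(q^{-1-\kappa}+16\eta q^{1-\kappa}\big)\le C'\epsilon\eta,$$

where $C'$ depends only on $\gamma_0$. A small constant $\epsilon$ therefore works. ∎

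### A.5. End of the proof

Put $\gamma_0=\tau_0/\sigma_0$. If $\alpha$ is tame, so is $\gamma_0$. Indeed, suppose that $0<|u-\gamma_0v|<1$. Then $|u|\le v+1$. Since $\sigma_0,\tau_0\in\mathbb Z+\alpha\mathbb Z$, the number $\sigma_0(u-\gamma_0v)$ has the form $u'-\alpha v'\ne0$ with $|v'|\le Cv$. Its absolute value is at least $1$ if $v'=0$, and at least $c|v'|^{-\kappa}$ otherwise.

For the parameters (A.3),

$$\frac\tau\sigma-\gamma_0=\frac{\delta(\mu\sigma_0-\tau_0)}{\sigma_0(\sigma_0+\delta)}.$$

This is continuous and increasing in $\delta$, and lies between two positive constant multiples of $\delta$. Let $2\eta$ be its value at $\delta^*$. By Lemma A.6, we can choose $\delta\in[c\delta^*,\delta^*]$ such that

$$L:=4+4\,\Sigma(\tau/\sigma)$$

is at most $C$ if $\alpha$ is tame, and at most $C/\delta^*$ in general. Take $\Gamma$ from Lemma A.3 for this $\delta$, and put $K=C_1L/\delta$. As $\delta^*$ is small, $K\ge m+4$.

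Suppose that $k\ge2MK$, so that (A.2) holds. Start with the hinge of Lemma A.4 and apply Lemma A.5 repeatedly, writing $(s_i)$ for the sequence associated with $\gamma=\tau/\sigma$. After $i$ steps, the parameters are $(\sigma s_i,\sigma s_{i+1})$, and the base has weight at most $4+2\sigma(s_0+\dots+s_{i-1})$. Since $\sigma\le2$, the weight hypothesis of Lemma A.5 holds at every step.

Each step adds a vertex, while the size never exceeds $K$. This gives a contradiction after at most $K$ steps, a number independent of $n$. Hence $k<2MK$, which proves (A.1) and Theorem 2.1. ∎

## Appendix B: Lower bound

Here $1/2<\alpha<1$. Put $k'=k+\lceil k/(2\alpha-1)\rceil$.

### B.1. A criterion for silence

**Lemma B.1.** *Suppose that $G$ has average degree $D\sim n^{1-\alpha}$ and maximum degree $D+o(1)$, and that $d(S)>0$ whenever $1\le|S|\le k'$. Then property 3 of Proposition 3.1 holds.*

**Proof.** The fitted connection probability is $p=D/(n-1)$. Let $(\mathbf m,x)$ be present, with $|\mathbf m|\le k$ and $x$ of degree $r$. Then $d(\mathbf m')>0$, so $\mathbb EN(\mathbf m')\to\infty$. If $\rho$ is the number of $r$-sets in the family defining $N_U$, then

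$$\lambda_U=\lambda=\rho\,(n-|U|)\,p^r(1-p)^{|U|-r}.$$

When $N_U\le2\lambda$, (2.1) and the inequality $\log y\le y-1$ give $g_U\le(N_U-\lambda)_+^2/\lambda$.

If $r=0$, then $\lambda=n-O(D)$ and $N_U\le n$. If $r=1$, then $\lambda=\rho D-o(1)$, because $np^2\to0$, while $N_U\le\rho D+o(1)$. In both cases $\max_Ug_U\to0$, and so $\bar p\to\infty$.

Let $r\ge2$. The set formed by $U$ and $s$ of its extension vertices has value of $d$ at most

$$d(\mathbf m')+s(1-r\alpha)\le k-s(2\alpha-1).$$

Hence $N_U<k'-k$ and $d(\mathbf m')+N_U(1-r\alpha)>0$. As $N_U$ is bounded, (2.1) gives $e^{-g_U}=\Omega(\lambda^{N_U})$. For a maximizing position $U$, we therefore have

$$\bar p=\Omega\big(n^{d(\mathbf m')+N_U(1-r\alpha)}\big).$$

The exponent takes finitely many values, all positive, so $\bar p\to\infty$.

Finally, let $\mathbf m$ be connected, so that $r\ge1$. The score is a nondecreasing function of $N_U$. So it suffices to show that, with high probability, the null graph has an extension count at least as large as the largest one in $G$.

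For $r\ge2$, take the subgraph of $G$ induced by a position with the largest count and its extension vertices. It has at most $k'$ vertices, and all its nonempty subgraphs have positive $d$. By the second moment method, it occurs in the null graph with high probability.

For $r=1$, all counts in $G$ are at most $\lambda+1$. In the null graph, count the positions at which $\mathbf m'$ occurs and $N_U\ge\lambda+1$. Given an occurrence, the second condition has probability tending to $1/2$, by the central limit theorem. Given two disjoint occurrences, the two counts are within $k$ of independent binomial variables, so the joint probability tends to $1/4$. Overlapping pairs contribute negligibly to the second moment, since all nonempty subgraphs of $\mathbf m'$ have positive $d$. Chebyshev's inequality gives such a position with high probability. ∎

### B.2. Proof of Proposition 3.1

We use the following result of Kim, Sudakov and Vu (2007). If $D\to\infty$ and $D=o(n)$, then a given set of $t$ edges, with $t$ fixed, lies in a uniformly random $D$-regular graph on $n$ vertices with probability $(1+o(1))(D/n)^t$.

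Let $H$ have $v$ vertices and $\ell\ge v$ edges. Let $\xi>0$ be the minimum of $1-\alpha$ and of the values $d(S)$ over nonempty $S\subseteq V(H)$. Choose $\delta=c_0/k$, with $c_0$ small enough that, for every $k\ge2$,

$$2\ell\delta\,(2k'+\ell+1)\le\xi/2.$$

Take even integers $D_0\sim n^{1-\alpha}$ and $D_1\sim n^{1-\alpha-\delta}$. Let $G_0$ be a uniformly random $D_0$-regular graph on $n$ vertices. Divide the vertices into parts of sizes $(1+o(1))n^{1-2\ell\delta}$. Independently of $G_0$, let $G_1$ consist of independent uniformly random $D_1$-regular graphs on the parts. Their density is $p_1\sim n^{-\alpha+(2\ell-1)\delta}=o(1)$.

Within each part, every nonempty subgraph of $H$ has expected count $\Omega(n^{\xi-2\ell\delta v})$, which tends to infinity. The quoted estimate and Chebyshev's inequality then show that, with high probability, the number of copies of $H$ in $G_1$ has order

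$$n^{2\ell\delta}\,n^{(1-2\ell\delta)v}\,p_1^\ell\ \sim\ n^{d(H)+2\ell\delta(\ell-v+1)-\ell\delta}\ \ge\ n^{d(H)+\ell\delta}.\tag{B.1}$$

In $G'=G_0\cup G_1$, any given $t$ edges are present with probability $O(p_1^t)$. So a fixed graph $F$ with at most $2k'+\ell+1$ edges has expected count $O(n^{d(F)+\xi/2})$.

Call a subgraph *bad* if it has $s$ vertices and $\lceil s/\alpha\rceil$ edges, for some $1\le s\le k'$. A bad subgraph has at most $2k'$ edges and nonpositive $d$. By Markov's inequality, the following hold with high probability.

- There are $o(D_0)$ bad subgraphs, since their expected number is $O(n^{\xi/2})$.
- Only $o(n^{d(H)})$ copies of $H$ are non-induced or share a vertex with a bad subgraph. Indeed, adding the extra edge or the bad subgraph to such a copy gives a graph $F$ with $d(F)\le d(H)-\xi$.
- The graphs $G_0$ and $G_1$ share $o(n)$ edges, since the expected number is $O(D_0D_1)$.

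Fix an outcome with these properties and (B.1). Delete all edges of bad subgraphs, and call the result $G$.

Every nonempty set of at most $k'$ vertices of $G$ has positive $d$, as otherwise it would span a bad subgraph. All degrees lie between $D_0-o(D_0)$ and $D_0+D_1$, which gives property 1. The average degree is $D_0+D_1-o(1)$, so Lemma B.1 gives property 3. Finally, $\Omega(n^{d(H)+\ell\delta})$ induced copies of $H$ survive, which gives property 2 with $c=c_0$. ∎

### B.3. Proof of Proposition 3.2

Take the graph just constructed on $n-|H|\lceil n^s\rceil$ vertices, and add $\lceil n^s\rceil$ copies of $H$ as new components. The maximum degree is unchanged, and the average degree falls by $O(n^{s-\alpha})=o(1)$. Since $H$ is admissible, every nonempty set of at most $k'$ vertices still has positive $d$. By Lemma B.1, the network is $k$-silent, and it has at least $n^s$ occurrences of $H$. ∎
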